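\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sibson's $\alpha$-Mutual Information of Negative Order: A Coding Theorem, and Exact Asymptotics of Optimal Equal-Energy Gaussian Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that Sibson's $\alpha$-Mutual Information with $\alpha<0$ governs exclusion, the coding task in which the receiver must name a message that was not sent. For every finite memoryless channel it gives the exact error exponent at every positive rate, with or without feedback. For the Gaussian channel with equal-energy codewords and no feedback, we determine the optimal error probability up to a factor $1+o(1)$. The converse is geometric: in high dimension, caps of a fixed acute angular radius and of total measure $\Lambda$ leave at least $e^{-\Lambda}-o(1)$ of the sphere uncovered. For ordinary transmission in the same Gaussian setting, this closes the constant-factor gap between Shannon's 1959 bounds on the average error probability. Random codes are optimal up to $1+o(1)$ strictly between the critical rate and capacity. At a fixed error probability, the largest code has $e^{-\gamma}+o(1)$ times the size allowed by the cone-packing bound, where $\gamma$ is Euler's constant.
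\end{abstract}

\begin{IEEEkeywords}
Sibson's Mutual Information, Exclusion, Gaussian Channel, Exact Asymptotics, Partial Coverings, Bayesian Risk
\end{IEEEkeywords}

\section{Introduction}
Sibson's $\alpha$-Mutual Information owes much of its standing to channel coding. Through Gallager's function, the orders $0<\alpha<1$ describe the probability of error below capacity, and the orders $\alpha>1$ describe the probability of success above it \cite{verdu}. Esposito, Vandenbroucque and Gastpar \cite{EVG} extended the measure to $\alpha<0$ and used it to bound probabilities and Bayesian Risks from below. Their work raises two questions: is there a coding theorem for these orders, and how far are the bounds from the truth?

We answer the first question with the task of \emph{exclusion}. On every finite memoryless channel, the bound of \cite{EVG} gives its exact exponent at all positive rates (Theorem \ref{thm:dmc}). Our main results concern the second question, on the Gaussian channel with equal-energy codewords, average error probability and no feedback. The usual converses allow the decision regions to be perfect cones that tile the space. We prove that in high dimension the cones must leave as much space uncovered as randomly placed ones do (Theorem \ref{thm:caps}). This yields a single formula, with its multiplicative constant, for the performance of the \emph{best} code at every order $\alpha<0$, $\frac12<\alpha<1$ and $\alpha>1$ (Theorem \ref{thm:exact}). At $\alpha=1$ it gives the logarithm of the largest code size up to $o(1)$ (Theorem \ref{thm:fixed}).

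\section{Background and definitions}
Logarithms are natural, and $a_n\sim b_n$ means $a_n/b_n\to1$.

\subsection{Sibson's $\alpha$-Mutual Information}
For $\alpha<0$, an input law $\Pm_X$ and a channel $W$, the closed form of \cite[Thm. 1]{EVG} is
\begin{equation}\label{eq:sibson}
I_\alpha(X,Y)=\frac{\alpha}{1-\alpha}\log\sum_y\Big(\sum_x\Pm_X(x)W(y|x)^\alpha\Big)^{\frac1\alpha}.
\end{equation}
The inner sum runs over the support of $\Pm_X$, and $y$ contributes zero if $W(y|x)=0$ for some such $x$. For continuous alphabets the sums become integrals. We write $C_\alpha=\sup_{\Pm_X}I_\alpha(X,Y)$.

\subsection{Spherical Caps}
Let $V$ be uniform on the unit sphere of $\mathbb R^n$, $n\geq3$, and let $v$ be a unit vector. Set $S_n(s)=\Pb(\ip{v}{V}>s)$ and $\lambda_n=-S_n'/S_n$. The density of $\ip vV$ is proportional to $(1-s^2)^{(n-3)/2}$. It is log-concave, so $\lambda_n$ is non-decreasing on $(-1,1)$. Uniformly on compact subsets of $(0,1)$ one has \cite{shannon}
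\begin{equation}\label{eq:cap}
S_n(s)\sim\frac{(1-s^2)^{\frac{n-1}2}}{s\sqrt{2\pi n}},\qquad \lambda_n(s)\sim\frac{ns}{1-s^2}.
\end{equation}

\subsection{Earlier Work}
The error exponent for excluding one of a fixed number of distributions was found in \cite{MNW}. Exclusion with an unrestricted number of messages is tied to the Doeblin coefficient in \cite{GHNW}. Negative orders of Arimoto's information appear in betting problems \cite{DS}. The umlaut information of \cite{umlaut} describes assisted coding and large-list decoding at rate zero, and its R\'enyi version of order $1-\alpha$ is a multiple of \eqref{eq:sibson}.

For transmission over the Gaussian channel, Shannon \cite{shannon} proved a cone-packing lower bound and a random-coding upper bound on the error probability. Between the critical rate and capacity they differ by a constant factor. Later work found the order of the prefactor for symmetric channels \cite{AW} and the exact asymptotics of random codes \cite{honda}. At a fixed error probability, the logarithm of the largest code size is known up to a bounded term \cite{PPV,TT}, which Moulin \cite{moulin} narrowed to a few nats. We know of no earlier determination of these constants for optimal Gaussian codes.

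The geometric question goes back to Erd\H{o}s, Few and Rogers \cite{EFR}. They showed that, in high dimension, equal balls of density one must leave a fixed proportion of space uncovered. Hoehner and Kur \cite{HK} obtained the sharp proportion $1/e$ on the sphere, for certain antipodal families of subexponentially many caps. Codes of positive rate require exponentially many caps in arbitrary position.

\section{Definition}
\begin{definition}
A message $J$, uniform on $\{1,\dots,M\}$, is sent through $n$ uses of a channel. The receiver outputs $\hat J$, and an \emph{exclusion error} is the event $\hat J=J$. We denote by $P^\star_{\rm x}(n,M)$ its smallest probability over all codes. We write $P^\star_{\rm x,fb}(n,M)$ when each input may also depend on the past outputs.
\end{definition}
Let $W_m$ be the law of $Y^n$ given $J=m$. The best receiver names a least likely message, so the exclusion error of a code is
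\begin{equation}\label{eq:px}
P_{\rm x}=\frac1M\sum_{y^n}\min_m W_m(y^n).
\end{equation}
For ordinary transmission the receiver names a most likely message. We write $P_{\rm c}$ for its probability of success, $P_{\rm e}=1-P_{\rm c}$, and $P^\star_{\rm c},P^\star_{\rm e}$ for the optimal values.

\section{Coding Theorem}
\begin{theorem}\label{thm:dmc}
Let $W$ be a memoryless channel with finite alphabets, let $R>0$ and $M=\lceil e^{nR}\rceil$. Then both $-\frac1n\log P^\star_{\rm x}(n,M)$ and $-\frac1n\log P^\star_{\rm x,fb}(n,M)$ converge to
\begin{equation}\label{eq:ER}
E(R)=\inf_{\alpha<0}\frac{\alpha-1}{\alpha}\,(R+C_\alpha)\in(0,\infty].
\end{equation}
\end{theorem}
\begin{proof}
Let $\Y_+$ be the set of outputs with $W(y|x)>0$ for all $x$. If a code contains the $|\X|$ constant words, only sequences in $\Y_+^n$ contribute to \eqref{eq:px}. When $\Y_+$ is empty, the error is therefore zero for large $n$, and $C_\alpha=\infty$. Assume $\Y_+\neq\emptyset$.

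Restricted to $y\in\Y_+$, the outer sum in \eqref{eq:sibson} is a smooth function of $\Pm_X$. It is at most the full sum, with equality when $\Pm_X$ has full support. Its minimum is thus $z_\alpha=\exp(\frac{1-\alpha}\alpha C_\alpha)$. Let $\Pm^\star$ be a minimiser and, on $\Y_+$, put
\begin{equation*}
\psi(y)=\Big(\sum_x\Pm^\star(x)W(y|x)^\alpha\Big)^{\frac1\alpha},\qquad \Q(y)=\frac{\psi(y)}{z_\alpha}.
\end{equation*}

\emph{Converse.} The derivative at $\Pm^\star$ towards each point mass is non-negative. As $\alpha<0$, this reads
\begin{equation*}
\sum_{y\in\Y_+}\Q(y)^{1-\alpha}W(y|x)^\alpha\leq z_\alpha^{\alpha}\quad\text{for every }x.
\end{equation*}
Summing over $y_n,\dots,y_1$ in turn gives $\E_{\Q^n}[(W_m/\Q^n)^\alpha]\leq z_\alpha^{n\alpha}$, even with feedback. The map $u\mapsto u^{1/\alpha}$ is convex and decreasing, so
\begin{equation*}
\sum_{y^n}\Big(\frac1M\sum_mW_m(y^n)^\alpha\Big)^{\frac1\alpha}\geq z_\alpha^n,
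\end{equation*}
that is, $I_\alpha(J,Y^n)\leq nC_\alpha$. Since $\min_mW_m\geq(\sum_mW_m^\alpha)^{1/\alpha}$,
\begin{align}
P_{\rm x}&\geq\exp\Big(-\frac{\alpha-1}\alpha\big(\log M+I_\alpha(J,Y^n)\big)\Big)\label{eq:evg}\\
&\geq\exp\Big(-\frac{\alpha-1}\alpha\big(\log M+nC_\alpha\big)\Big).\label{eq:conv}
\end{align}

\emph{Achievability.} Regard the output as a source, the codewords as its reproductions, and $\log W(y|x)$ as the distortion. Fix $0<R'<R$. For a law $q$ on $\Y_+$ let
\begin{equation*}
\Delta(q)=\min\{\E[\log W(Y|X)]:\ Y\sim q,\ I(X;Y)\leq R'\}.
\end{equation*}
We apply the type covering lemma \cite[Lemma 9.1]{CK}. For each $\delta>0$ and all large $n$, it gives for every type $q$ a set of at most $e^{n(R'+\delta)}$ words such that each $y^n$ of type $q$ satisfies $W^n(y^n|x^n)\leq e^{n\Delta(q)}$ for one of them. Take $\delta<R-R'$. Form a code from these sets and the constant words, and pad it to size $M$. Then
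\begin{equation*}
MP_{\rm x}\leq(n+1)^{|\Y|}\exp\big(n\max_q\{H(q)+\Delta(q)\}\big).
\end{equation*}
By Lagrange duality,
\begin{equation*}
\Delta(q)=\sup_{\alpha<0}\min_{\Pm_{X|Y}}\Big\{\E[\log W(Y|X)]+\frac{R'-I(X;Y)}\alpha\Big\}.
\end{equation*}
Choose $\Pm_{X|Y=y}(x)=\Pm^\star(x)(W(y|x)/\psi(y))^\alpha$. Then $I(X;Y)\leq\alpha\E[\log(W(Y|X)/\psi(Y))]$, so the minimum is at most $\E_q[\log\psi]+R'/\alpha$. Also $H(q)+\E_q[\log\psi]\leq\log z_\alpha$. Hence
\begin{equation*}
H(q)+\Delta(q)\leq\sup_{\alpha<0}\Big\{\log z_\alpha+\frac{R'}\alpha\Big\}=R'-E(R'),
\end{equation*}
and the exponent $E(R')$ is achieved. The function $E$ is finite and concave on $(0,\infty)$, so we may let $R'\uparrow R$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:evg} is \cite[Cor. 2]{EVG} for the event $\{\hat J=J\}$, and the covering argument is that of Marton \cite{marton}. For $R\geq\log|\X|$ one has $E(R)-R=-\log\sum_y\min_xW(y|x)$, the Maximal-Cost Leakage. For a channel without zeros, $E(0^+)=\max_{\Pm_X}\{-\log\sum_y\prod_xW(y|x)^{\Pm_X(x)}\}$, the umlaut information. The negative orders interpolate between the two.
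\end{remark}

\begin{example}
Consider the binary symmetric channel with crossover probability $\delta<\frac12$, and let $d(\cdot\|\cdot)$ be the binary relative entropy. For $R=d(\tau\|\frac12)$ with $\tau>\frac12$, \eqref{eq:ER} evaluates to $E(R)=d(\tau\|\delta)$. This is the sphere-packing curve, continued beyond its zero-rate point $\tau=\frac12$.
\end{example}

\section{Bound}
The union bound says that sets of total measure $\Lambda$ miss a fraction at least $1-\Lambda$ of the space. Independent small sets miss about $e^{-\Lambda}$. We show that caps cannot do better than this. The first step is the corresponding statement for distant half-spaces.

\begin{lemma}\label{lem:half}
Let $Z_1,\dots,Z_M$ be jointly Gaussian, centred and of unit variance, with arbitrary correlations. Let $b_m\geq b\geq2$ and $\Lambda=\sum_m\Pb(Z_m>b_m)$. Then
\begin{equation}\label{eq:half}
\Pb(Z_m\leq b_m\ \forall m)\geq e^{-\Lambda}-\frac{\Lambda^2}{b}-\Lambda e^{-b/4}.
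\end{equation}
In particular, the left-hand side is at least $e^{-\Lambda}-\omega(b)$, where $\omega(b)$ depends only on $b$ and tends to $0$ as $b\to\infty$.
\end{lemma}
\begin{proof}
Put $p_m=\Pb(Z_m>b_m)$ and $q_{mk}=\E[Z_mZ_k]$. With independent standard Gaussians $N_m$, define
\begin{equation*}
Z^t_m=\sqrt t\,Z_m+\sqrt{1-t}\,N_m,\quad f(t)=\Pb(Z^t_m\leq b_m\ \forall m).
\end{equation*}
The function $f$ is continuous on $[0,1]$. Let $\phi$ be the standard Gaussian density and $\phi_r$ the bivariate one with correlation $r$. For $t<1$, Plackett's identity \cite{plackett} states that
\begin{equation}\label{eq:plackett}
f'(t)=\sum_{m<k}q_{mk}\,\phi_{tq_{mk}}(b_m,b_k)\,\pi_{mk}(t).
\end{equation}
Here $\pi_{mk}(t)\in[0,1]$ is the probability that all the other constraints hold, given $Z^t_m=b_m$ and $Z_k^t=b_k$.

We bound the negative terms. Let $u,v\geq2$, $0\leq s<1$ and $w=1/(1-s^2)$. Then
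\begin{equation*}
\frac{\phi_{-s}(u,v)}{\phi(u)\phi(v)}=\sqrt w\,e^{-(w-1)\frac{u^2+v^2}2}e^{-wsuv}\leq e^{-suv},
\end{equation*}
because $\sqrt w\leq e^{(w-1)/2}$. For $t\geq\frac12$ one has $|q|e^{-t|q|uv}\leq 2/(e\,uv)$. The Mills ratio bound gives $\phi(b_m)/b_m\leq(1+b_m^{-2})p_m\leq\frac54p_m$. Thus, for $\frac12\leq t<1$,
\begin{equation*}
f'(t)\geq-\frac2e\cdot\frac{25}{16}\sum_{m<k}p_mp_k\geq-\Lambda^2.
\end{equation*}
Fix $t=1-1/b$. We have shown that $f(1)\geq f(t)-\Lambda^2/b$.

Given $Z$, the variables $Z_m^t$ are independent. Let $\xi_m=\Pb(Z_m^t>b_m\,|\,Z)$. From $0\leq e^{-\xi}-(1-\xi)\leq\xi^2$ and Jensen's inequality,
\begin{equation*}
f(t)=\E\Big[\prod_m(1-\xi_m)\Big]\geq e^{-\Lambda}-\sum_m\E[\xi_m^2].
\end{equation*}
Gaussian hypercontractivity \cite{nelson} states that $\|\E[u(Z_m^t)|Z_m]\|_2\leq\|u(Z_m^t)\|_{1+t}$. Since $p_m\leq e^{-b^2/2}$, it gives
\begin{equation*}
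\E[\xi_m^2]\leq p_m^{2/(1+t)}\leq p_m^{1+1/(2b)}\leq p_me^{-b/4}.
\end{equation*}
This proves \eqref{eq:half}. For the last claim, take $\omega(b)=\sup_{\Lambda\geq0}\min\{e^{-\Lambda},\Lambda^2/b+\Lambda e^{-b/4}\}$.
\end{proof}

\begin{remark}
The interpolation \eqref{eq:plackett} underlies Slepian's inequality and the normal comparison lemma \cite{LS}, where it is run all the way to independence. We run it only for a short time and then use Jensen's inequality. This is why no assumption on the correlations is needed.
\end{remark}

One cannot pass to the sphere by normalising a Gaussian vector. The fluctuations of its length would multiply the measure of a cap by $e^{\pm\Theta(\sqrt n)}$. Instead, we generate a uniform point by a short Gaussian step from another uniform point. Perturbations of this kind are familiar from the study of quasi-stationary particle systems \cite{RA}.

\begin{theorem}\label{thm:caps}
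Fix $0<c_1\leq c_2<1$. There is a sequence $\delta_n\to0$ such that, for every $M$, all unit vectors $v_1,\dots,v_M\in\mathbb R^n$ and every $c\in[c_1,c_2]$,
\begin{equation}\label{eq:caps}
\Pb\big(\ip{v_m}{V}\leq c\ \forall m\big)\geq\exp\big(-MS_n(c)\big)-\delta_n.
\end{equation}
\end{theorem}
\begin{proof}
Put $\Lambda=MS_n(c)$. The inequality can fail by a fixed amount only if $\Lambda$ is bounded. It is therefore enough to prove it, with an error $o(1)$, along any sequence of configurations with bounded $\Lambda$.

Let $L=n^{1/4}$ and $\tau=\sqrt L/n$. Let $U$ be uniform on the sphere and, given $U$, let $G$ be a standard Gaussian vector in $U^\perp$. Define
\begin{equation*}
r=\sqrt{1+\tau^2\|G\|^2},\quad r_0=\sqrt{1+\tau^2n},\quad V=\frac{U+\tau G}r.
\end{equation*}
The law of $U+\tau G$ is invariant under rotations. Hence $V$ is uniform and independent of $r$. Consider the events
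\begin{equation*}
A_m=\{\ip{v_m}V>c\},\quad B_m=\{\ip{v_m}{U+\tau G}>cr_0\}.
\end{equation*}

\emph{Step 1: $B_m$ may replace $A_m$.} Since $B_m=\{\ip{v_m}V>cr_0/r\}$,
\begin{equation*}
\Pb(A_m\triangle B_m)=\E\big[|S_n(cr_0/r)-S_n(c)|\big].
\end{equation*}
For large $n$ both arguments lie in $[0,(1+c_2)/2]$. On this interval $\log S_n$ is $Kn$-Lipschitz for a constant $K$, by \eqref{eq:cap} and the monotonicity of $\lambda_n$. The arguments differ by at most $|r-r_0|\leq\tau^2\big|\|G\|^2-n\big|$. Consequently
\begin{equation*}
\frac{\Pb(A_m\triangle B_m)}{S_n(c)}\leq\E\Big[e^{\frac{KL}n|\|G\|^2-n|}\Big]-1\to0,
\end{equation*}
because $\|G\|^2$ is $\chi^2_{n-1}$ and $L=o(\sqrt n)$. Summing over $m$,
\begin{equation}\label{eq:symdiff}
\sum_m\Pb(A_m\triangle B_m)=o(1).
\end{equation}

\emph{Step 2: given $U$, the $B_m$ are distant half-spaces.} Call $U$ good if $\ip{v_m}U\leq c(1+L/(4n))$ for all $m$. On $[c_1,1)$ we have $\lambda_n\geq kn$ for some $k>0$. By the union bound, $U$ fails to be good with probability at most $\Lambda e^{-kc_1L/4}=o(1)$.

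Now $r_0=1+(\frac12+o(1))L/n$. For good $U$ and large $n$ it follows that
\begin{equation*}
cr_0-\ip{v_m}U\geq\frac{c_1L}{5n}\quad\text{for all }m.
\end{equation*}
Given $U$, the variables $\tau\ip{v_m}G$ are jointly Gaussian and centred. Their standard deviations are almost surely in $(0,\tau]$. So the $B_m$ have the form required by Lemma \ref{lem:half}, with $b=c_1\sqrt L/5\to\infty$.

\emph{Step 3: averaging.} Let $\Lambda(U)=\sum_m\Pb(B_m|U)$. By \eqref{eq:symdiff}, $\E[\Lambda(U)]=\Lambda+o(1)$. Lemma \ref{lem:half} and Jensen's inequality give
\begin{equation*}
\Pb\Big(\bigcap_mB_m^c\Big)\geq\E\big[e^{-\Lambda(U)}\big]-o(1)\geq e^{-\Lambda}-o(1).
\end{equation*}
By \eqref{eq:symdiff}, the same holds with $A_m$ in place of $B_m$.
\end{proof}

\section{Gaussian Channel}
Fix $P>0$. Throughout this section $Y^n=\sqrt{nP}\,v_J+N$, where the $v_m$ are unit vectors and $N$ is a standard Gaussian vector in $\mathbb R^n$. All optimal values refer to such equal-energy codes, without feedback. For $-1<c<1$ define
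\begin{align}
\kappa(c)&=\tfrac12\big(c\sqrt P+\sqrt{c^2P+4}\big),\notag\\
\alpha(c)&=\frac{c}{(1-c^2)\sqrt P\,\kappa(c)},\qquad R(c)=-\tfrac12\log(1-c^2),\notag\\
E_{\rm G}(c)&=R(c)+\tfrac12\big(P+1-\kappa(c)^2\big)-\log\kappa(c).\label{eq:param}
\end{align}
The function $\kappa$ is increasing, and $\kappa(c)/c$ is decreasing for $c>0$. Hence $\alpha(\cdot)$ is an increasing bijection from $(-1,1)$ onto $\mathbb R$. Differentiating gives $dE_{\rm G}/dR=1-1/\alpha$. For $c>0$ this is Shannon's exponent \cite{shannon}: capacity corresponds to $\alpha=1$ and the critical rate to $\alpha=\frac12$.

\begin{remark}
For $c<0$, the number $\alpha=\alpha(c)$ is the order of \cite{EVG}. Let $X^n$ be uniform on the sphere of radius $\sqrt{nP}$. By Laplace's method, $\frac{1-\alpha}{n\alpha}I_\alpha(X^n,Y^n)$ converges to the maximum over $r>0$ of the minimum over $|s|<1$ of
\begin{equation*}
rs\sqrt P+\frac{\log(1-s^2)}{2\alpha}-\frac{P+r^2-1}2+\log r.
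\end{equation*}
This expression is concave in $r$, convex in $s$, and stationary at $(\kappa(c),c)$. Evaluating it there gives the analogue of \eqref{eq:ER}:
\begin{equation*}
E_{\rm G}(c)=\frac{\alpha-1}\alpha\Big(R(c)+\lim_n\frac1nI_\alpha(X^n,Y^n)\Big).
\end{equation*}
Each negative order thus belongs to exactly one positive rate.
\end{remark}

\begin{theorem}\label{thm:exact}
Fix $0<|c|<1$, write $\alpha=\alpha(c)$, $\kappa=\kappa(c)$, $M=\lceil e^{nR(c)}\rceil$, and let
\begin{equation}\label{eq:An}
D_n=\sqrt{\frac2{1+\kappa^2}}\,\big(2\pi n\,c^2(1-c^2)\big)^{-\frac1{2\alpha}}e^{-nE_{\rm G}(c)}.
\end{equation}
For equal-energy codes without feedback:
\begin{enumerate}
\item if $\alpha<0$, then $P^\star_{\rm x}(n,M)\sim\Gamma(1-\frac1\alpha)\,D_n$;
\item if $\frac12<\alpha<1$, then $P^\star_{\rm e}(n,M)\sim|\Gamma(1-\frac1\alpha)|\,D_n$;
\item if $\alpha>1$, then $P^\star_{\rm c}(n,M)\sim\Gamma(1-\frac1\alpha)\,D_n$.
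\end{enumerate}
In each case, the average over independent uniform codewords has the same asymptotics.
\end{theorem}
\begin{proof}
Let $\pm$ be the sign of $c$. Steps 1 and 2 use only that $\frac1n\log M\to R(c)$.

\emph{Step 1: reduction to caps.} The optimal decisions depend only on the direction $V$ of $Y^n$. Given $J=m$, its density with respect to the uniform law is $g_n(\ip{v_m}V)$, where
\begin{equation*}
g_n(s)=e^{-nP/2}\,\E\big[e^{s\sqrt{nP}\|N\|}\big].
\end{equation*}
This function is strictly increasing. For $0\leq t\leq M$, define $s_n(t)$ by $MS_n(s_n(t))=t$. Put
\begin{equation*}
h(t)=g_n(\pm s_n(t)),\qquad d_n=h(1)/M.
\end{equation*}
With $V$ uniform, let $T=MS_n(\max_m\ip{v_m}V)$ and $F(t)=\Pb(T\leq t)$. Thus $F(t)$ is the fraction of the sphere covered by equal caps of total measure $t$ centred at the codewords.

If $c>0$, then $P_{\rm c}=\E[h(T)]/M$, and $\int_0^Mh(t)\,dt=M$ because $g_n$ is a density. If $c<0$, replacing $V$ by $-V$ gives $P_{\rm x}=\E[h(T)]/M$. Let $t_n(u)$ solve $h(t)=u\,h(1)$. Outside the range of $h/h(1)$, extend $t_n$ continuously by the value $0$ or $M$. Integrating over level sets yields
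\begin{align}
P_{\rm x}&=d_n\int_0^\infty\big[1-F(t_n(u))\big]du&&(c<0),\label{eq:ix}\\
P_{\rm e}&=d_n\int_0^\infty\big[t_n(u)-F(t_n(u))\big]du&&(c>0),\label{eq:ie}\\
P_{\rm c}&=d_n\int_0^\infty F(t_n(u))\,du&&(c>0).\label{eq:ic}
\end{align}
Only $F$ depends on the code, and $F(t)\leq\min\{t,1\}$. By \eqref{eq:cap}, $s_n(t)\to|c|$ uniformly on $n^{-2}\leq t\leq n^2$. Theorem \ref{thm:caps} therefore gives
\begin{equation}\label{eq:F}
F(t)\leq1-e^{-t}+o(1),
\end{equation}
uniformly over these $t$ and over all codes. For independent uniform codewords, the mean of $F(t)$ is
\begin{equation}\label{eq:Fbar}
\bar F(t)=1-(1-t/M)^M\geq1-e^{-t}.
\end{equation}

\emph{Step 2: the shape of $h$.} The density of $\|N\|/\sqrt n$ at $r$ is $(1+o(1))\sqrt{n/\pi}\,r^{n-1}e^{-n(r^2-1)/2}$. The function $rs\sqrt P-(r^2-1)/2+\log r$ is maximised at $r=\kappa(s)$, with second derivative $-1-\kappa(s)^{-2}$. Laplace's method gives, uniformly on $[-1,1]$,
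\begin{align}
g_n(s)&\sim\sqrt{\frac2{1+\kappa(s)^2}}\;\kappa(s)^ne^{\frac n2(\kappa(s)^2-1-P)},\label{eq:g}\\
(\log g_n)'(s)&\sim n\sqrt P\,\kappa(s).\label{eq:gprime}
\end{align}
At $s=s_n(t)$ one has
\begin{equation}\label{eq:slope}
-\frac{d\log h(t)}{d\log t}=\pm\frac{(\log g_n)'(\pm s)}{\lambda_n(s)}.
\end{equation}
The right-hand side tends to $1/\alpha(\pm s)$, uniformly on compact subsets of $(0,1)$. Hence $h(t)/h(1)\to t^{-1/\alpha}$ and
\begin{equation}\label{eq:tlim}
t_n(u)\to u^{-\alpha}\quad\text{for every }u>0.
\end{equation}

We also need bounds that hold for all $u$. Let $c>0$ and $0<\eta<\alpha$. For large $n$, the slope \eqref{eq:slope} is at most $1/(\alpha-\eta)$ on $(0,1]$ and at least $1/(\alpha+\eta)$ on $[1,M)$. For $s$ in a compact subset of $(0,1)$, this holds because $\alpha(\cdot)$ is increasing. For $s$ close to $1$, and for $s$ below a small positive constant, it follows from the monotonicity of $\lambda_n$ and from \eqref{eq:cap}, since the numerator is of order $n$ throughout. Integrating,
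\begin{equation}\label{eq:dom}
t_n(u)\leq\max\{u^{-\alpha-\eta},u^{-\alpha+\eta}\}\quad\text{for all }u>0.
\end{equation}
Let now $c<0$. For large $n$, the slope has modulus at most $2/|\alpha|$ on $[1,n^2]$. Also $h(M)/h(1)\leq e^{Kn}$ for a constant $K$, by \eqref{eq:gprime}. So $t_n(u)=M$ for $u\geq e^{Kn}$, and
\begin{equation}\label{eq:domneg}
t_n(u)\geq\min\{u^{|\alpha|/2},n^2\}\quad\text{for }u\geq1.
\end{equation}

\emph{Step 3: $d_n\sim D_n$.} Write $s_n(1)=|c|+w/n$. By \eqref{eq:cap}, $w=O(\log n)$ and
\begin{equation*}
\exp\Big(-\frac{|c|\,w}{1-c^2}\Big)\sim\sqrt{2\pi n\,c^2(1-c^2)}.
\end{equation*}
Expanding the exponent in \eqref{eq:g} around $c$ gives $h(1)\sim g_n(c)e^{\pm\sqrt P\kappa w}$. Moreover $\pm\sqrt P\kappa=|c|/(\alpha(1-c^2))$. Combining these facts with \eqref{eq:g} at $s=c$ proves the claim.

\emph{Step 4: converse.} The integrands in \eqref{eq:ix} and \eqref{eq:ie} are non-negative. By \eqref{eq:F}, \eqref{eq:tlim} and Fatou's lemma, every sequence of codes satisfies
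\begin{align*}
\liminf\frac{P_{\rm x}}{d_n}&\geq\int_0^\infty e^{-u^{-\alpha}}du,\\
\liminf\frac{P_{\rm e}}{d_n}&\geq\int_0^\infty\big(u^{-\alpha}-1+e^{-u^{-\alpha}}\big)du
\end{align*}
in cases 1) and 2), respectively. In case 3), the integrand of \eqref{eq:ic} is at most $\min\{1,u^{-\alpha+\eta}\}$, which is integrable for small $\eta$. Thus
\begin{equation*}
\limsup\frac{P_{\rm c}}{d_n}\leq\int_0^\infty\big(1-e^{-u^{-\alpha}}\big)du.
\end{equation*}
Substituting $t=u^{-\alpha}$ and integrating by parts shows that each of the three integrals equals $|\Gamma(1-1/\alpha)|$ in its range of $\alpha$.

\emph{Step 5: achievability.} Replace $F$ by $\bar F$. The three integrands then converge pointwise to those of Step 4, and it remains to justify taking limits. In case 3) we use the same dominating function. In case 2) we use $t-\bar F(t)\leq\min\{t,t^2\}$ and \eqref{eq:dom}, with $\alpha+\eta<1$ and $2(\alpha-\eta)>1$. In case 1) the integrand is at most $e^{-t_n(u)}$, and it vanishes for $u\geq e^{Kn}$. By \eqref{eq:domneg}, its integral over $u\geq u_0\geq1$ is at most
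\begin{equation*}
\int_{u_0}^\infty e^{-u^{|\alpha|/2}}du+e^{Kn-n^2},
\end{equation*}
which is small for large $u_0$ and $n$. In all cases, some code is at least as good as the average.
\end{proof}

Shannon's cone-packing bound amounts to replacing $F(t)$ by $\min\{t,1\}$ in \eqref{eq:ix}--\eqref{eq:ic}. This gives $D_n/|1-1/\alpha|$ asymptotically. The optimum is therefore $\Gamma(2-1/\alpha)$ times the cone-packing value in all three ranges, as Table \ref{tab} summarises.

\begin{table*}[t]
\caption{Optimal equal-energy codes for the Gaussian channel, by order of Sibson's Mutual Information}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|c|}
\hline
Order & $\alpha<0$ & $\frac12<\alpha<1$ & $\alpha=1$ & $\alpha>1$\\
\hline
Quantity & exclusion error & decoding error & code size & correct decoding\\
Regime & every positive rate & between critical rate and capacity & fixed error probability & above capacity\\
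Optimum / cone-packing bound & $\Gamma(2-1/\alpha)$ & $\Gamma(2-1/\alpha)$ & $e^{-\gamma}$ & $\Gamma(2-1/\alpha)$\\
Reference & Theorem \ref{thm:exact} & Theorem \ref{thm:exact} & Theorem \ref{thm:fixed} & Theorem \ref{thm:exact}\\
\hline
\end{tabular}
\end{table*}

We turn to the pole of the formula at $\alpha=1$. Fix $0<\epsilon<1$. Let $c_{n,\epsilon}$ be the $\epsilon$-quantile of the cosine of the angle between the transmitted word and $Y^n$. Shannon's bound on the size of a code with $P_{\rm e}\leq\epsilon$ is
\begin{equation*}
M_{\rm cone}(n,\epsilon)=1/S_n(c_{n,\epsilon}).
\end{equation*}

\begin{theorem}\label{thm:fixed}
Let $M^\star(n,\epsilon)$ be the largest size of an equal-energy code, without feedback, whose average error probability is at most $\epsilon$. For every fixed $P>0$ and $0<\epsilon<1$,
\begin{equation}
\log M^\star(n,\epsilon)=\log M_{\rm cone}(n,\epsilon)-\gamma+o(1).
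\end{equation}
\end{theorem}
\begin{proof}
We have $M^\star\leq M_{\rm cone}$ \cite{shannon}. Consider sizes $M$ with $\theta_n=M/M_{\rm cone}\to\theta\in(0,1]$. By the law of large numbers, $c_{n,\epsilon}\to c=\sqrt{P/(1+P)}$, for which $\alpha(c)=1$. Steps 1 and 2 of the previous proof apply, and $t_n(u)\to1/u$. Since $s_n(\theta_n)=c_{n,\epsilon}$,
\begin{equation*}
1-\epsilon=\frac1M\int_0^{\theta_n}h(t)\,dt=d_n\int_0^\infty\min\{t_n(u),\theta_n\}\,du.
\end{equation*}
Subtracting this from \eqref{eq:ic},
\begin{equation}\label{eq:diff}
\frac{\epsilon-P_{\rm e}}{d_n}=\int_0^\infty\big[F(t_n(u))-\min\{t_n(u),\theta_n\}\big]du.
\end{equation}
The integrand is bounded. For large $n$ it is non-positive on $u\geq2/\theta$, where $t_n(u)\leq\theta_n$. By \eqref{eq:F} and Fatou's lemma, the upper limit of \eqref{eq:diff} along any sequence of codes is at most
\begin{align*}
\int_0^\infty\frac{1-e^{-t}-\min\{t,\theta\}}{t^2}\,dt
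&=\int_0^\infty\frac{e^{-t}-\mathbf 1\{t<\theta\}}t\,dt\\
&=-\gamma-\log\theta.
\end{align*}
If $\theta>e^{-\gamma}$, then $P_{\rm e}>\epsilon$ for large $n$. The argument applies along any subsequence, so $\limsup M^\star/M_{\rm cone}\leq e^{-\gamma}$.

With $\bar F$ in place of $F$, the modulus of the integrand is at most $t_n(u)^2\leq u^{-3/2}$ on $u\geq2/\theta$, by \eqref{eq:Fbar} and \eqref{eq:dom}. So \eqref{eq:diff} converges to $-\gamma-\log\theta$. If $\theta<e^{-\gamma}$, some code of size $M$ therefore has $P_{\rm e}<\epsilon$ for large $n$.
\end{proof}

\section{Bayesian Risk}
Let $\Theta$ be a parameter and $\ell$ a non-negative loss. Let $L_\Theta(\rho)=\max_{\hat\theta}\Pb(\ell(\Theta,\hat\theta)\leq\rho)$ be the small-ball probability. For $\alpha<0$ and $\rho>0$, the bound of \cite[Cor. 5]{EVG} is
\begin{equation}\label{eq:risk}
\E[\ell(\Theta,\hat\Theta)]\geq\rho\Big((1-L_\Theta(\rho))\,e^{-I_\alpha(\Theta,Y^n)}\Big)^{\frac{\alpha-1}\alpha}.
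\end{equation}

\begin{corollary}
Let $W$ be a finite channel, and let $R>0$ with $E(R)<\infty$. There is a sequence of estimation problems, observed through $n$ uses of $W$, with $1-L_\Theta(\frac12)\sim e^{-nR}$ and the following property. The Bayesian Risk and the best of the bounds \eqref{eq:risk} both equal $e^{-nE(R)+o(n)}$.
\end{corollary}
\begin{proof}
Take $\Theta=J$, the loss $\ell(\theta,\hat\theta)=\mathbf 1\{\theta=\hat\theta\}$ and the codes of Theorem \ref{thm:dmc}. The Risk is $P_{\rm x}$. At $\rho=\frac12$, \eqref{eq:risk} is one half of \eqref{eq:evg}, and \eqref{eq:evg} lies between $P_{\rm x}$ and \eqref{eq:conv}.
\end{proof}

Theorem \ref{thm:caps} can also be read as a statement on estimation. If the observation takes at most $M$ values, the Maximal Leakage bound \cite{EG} gives $\Pb(\ell(\Theta,\hat\Theta)>\rho)\geq1-ML_\Theta(\rho)$. For a high-dimensional direction we obtain the exact answer.

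\begin{corollary}
Let $\Theta$ be uniform on the unit sphere of $\mathbb R^n$, let $\ell$ be the angular distance, and fix $0<\rho<\pi/2$. The minimum of $\Pb(\ell(\Theta,\hat\Theta)>\rho)$, over all observations with at most $M$ values and all estimators, is $\exp(-ML_\Theta(\rho))+o(1)$, uniformly in $M$.
\end{corollary}
\begin{proof}
An optimal estimator can be taken to be deterministic, so it has at most $M$ values. Theorem \ref{thm:caps} with $c=\cos\rho$ gives the lower bound. Reporting the nearest of $M$ independent uniform points gives $(1-L_\Theta(\rho))^M$ on average.
\end{proof}

\section{Conclusion}
The negative orders introduced in \cite{EVG} have a coding theorem of their own: they give the exponent of exclusion on every finite memoryless channel. For equal-energy Gaussian codes we also found the exact prefactor, by showing that caps of a fixed acute radius cover a high-dimensional sphere no better than random ones. The same fact determines the constants left open by Shannon's bounds for the orders $\alpha>\frac12$. We have not determined the constants for $0<\alpha\leq\frac12$, under other forms of the power constraint, or for finite alphabets. In the last case the small Gaussian step used in Theorem \ref{thm:caps} is not available.

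\begin{thebibliography}{99}
\bibitem{verdu} S. Verd\'u, ``$\alpha$-mutual information,'' in \emph{Proc. Information Theory and Applications Workshop}, 2015.
\bibitem{EVG} A. R. Esposito, A. Vandenbroucque, and M. Gastpar, ``On Sibson's $\alpha$-mutual information,'' in \emph{Proc. IEEE ISIT}, 2022.
\bibitem{shannon} C. E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol. 38, pp. 611--656, 1959.
\bibitem{MNW} H. K. Mishra, M. Nussbaum, and M. M. Wilde, ``On the optimal error exponents for classical and quantum antidistinguishability,'' \emph{Lett. Math. Phys.}, vol. 114, 2024.
\bibitem{GHNW} I. George, C. Hirche, T. Nuradha, and M. M. Wilde, ``Quantum Doeblin coefficients: Interpretations and applications,'' arXiv preprint, 2025.
\bibitem{DS} A. F. Ducuara and P. Skrzypczyk, ``Characterization of quantum betting tasks in terms of Arimoto mutual information,'' \emph{PRX Quantum}, vol. 3, 2022.
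\bibitem{umlaut} F. Girardi, A. Oufkir, B. Regula, M. Tomamichel, M. Berta, and L. Lami, ``Umlaut information,'' arXiv:2503.18910, 2025.
\bibitem{AW} Y. Altu\u{g} and A. B. Wagner, ``On exact asymptotics of the error probability in channel coding: Symmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{honda} J. Honda, ``Exact asymptotics for the random coding error probability,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{TT} V. Y. F. Tan and M. Tomamichel, ``The third-order term in the normal approximation for the AWGN channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{moulin} P. Moulin, ``The log-volume of optimal codes for memoryless channels, asymptotically within a few nats,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
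\bibitem{EFR} P. Erd\H{o}s, L. Few, and C. A. Rogers, ``The amount of overlapping in partial coverings of space by equal spheres,'' \emph{Mathematika}, vol. 11, 1964.
\bibitem{HK} S. Hoehner and G. Kur, ``On the optimality of random partial sphere coverings in high dimensions,'' arXiv preprint, 2025.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{marton} K. Marton, ``Error exponent for source coding with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, 1974.
\bibitem{plackett} R. L. Plackett, ``A reduction formula for normal multivariate integrals,'' \emph{Biometrika}, vol. 41, pp. 351--360, 1954.
\bibitem{nelson} E. Nelson, ``The free Markoff field,'' \emph{J. Funct. Anal.}, vol. 12, pp. 211--227, 1973.
\bibitem{LS} W. V. Li and Q.-M. Shao, ``A normal comparison inequality and its applications,'' \emph{Probab. Theory Related Fields}, vol. 122, 2002.
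\bibitem{RA} A. Ruzmaikina and M. Aizenman, ``Characterization of invariant measures at the leading edge for competing particle systems,'' \emph{Ann. Probab.}, vol. 33, 2005.
\bibitem{EG} A. R. Esposito and M. Gastpar, ``Lower-bounds on the Bayesian risk in estimation procedures via Sibson's $\alpha$-mutual information,'' in \emph{Proc. IEEE ISIT}, 2021.
\end{thebibliography}

\end{document}
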